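# Exact Minimax Risk of Pixel Clustering in Two-Level Images of High Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denoising by local clustering works when the pixels near an edge are put in the right group. This paper asks how many must be misplaced, for images with two known intensity levels, Gaussian noise, and a large contrast-to-noise ratio Δ. For every class of images, we bound the minimax risk above and below through the top eigenvalue of a matrix of Bhattacharyya affinities. The bounds hold uniformly in the number of pixels, the lower one up to a term proportional to the star number of the class. For locally defined classes satisfying a counting condition, the risk is asymptotic to the one-pixel risk times the spectral radius of the graph of one-pixel changes. The same is true for edges of arbitrary shape and given total length, under a minimum region size and a lower bound on Δ. For a monotone edge in an n × n image, the minimax number of wrong labels is asymptotic to (4/π)nΦ(−Δ/2) as n and Δ diverge at any relative rates. In this case a linear-time clustering rule attains the constant, least squares loses a factor π/2, and we find the limiting probability of recovering every label.

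*Key Words:* Clustering, edges, exact recovery, image denoising, jump regression analysis, minimax constant, spectral radius.

## 1 Introduction

Many images have low resolution but strong contrast. Most of their pixels can be assigned to the correct region at a glance, and the quality of the restored edges depends on the few that cannot. Mukherjee and Qiu (2015) designed a denoising method for such images. It splits the intensities in a neighborhood at a threshold and averages within one group, so it preserves intricate edges provided that the split is reliable. Their theory is pointwise. It leaves open how reliable any assignment of pixels can be, and how knowledge of the edge geometry should change the threshold.

Three types of results bear on these questions. The first gives rates of convergence. Examples cover boundaries of given regularity (Korostelev and Tsybakov 1993, Kim and Ohn 2026), neighborhood filters (Arias-Castro et al. 2012), and images of bounded variation (Sadhanala et al. 2016, del Álamo et al. 2021). The second concerns label recovery with strong signals. There the error is usually found up to a factor 1 + o(1) *in the exponent* (e.g., Gao and Zhang 2022), although Butucea et al. (2018) obtained sharp formulas for sparse vectors. The third treats arbitrary classes of labelings through combinatorial parameters, generally up to constant or logarithmic factors (Haussler et al. 1994, Massart and Nédélec 2006, Hanneke and Yang 2015). To our knowledge, none of these gives the leading constant of the label risk over a class of edges.

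In this paper, we show that for two known levels in Gaussian noise, the high-contrast risk is governed by an eigenvalue. As a toy example, take two pixels with possible labelings 00, 10 and 11, so that an edge has three possible positions. Least squares makes about 2Φ(−Δ/2) errors at the middle position and half as many at the others. Shifting the thresholds in favor of the middle position equalizes the three risks at about √2 Φ(−Δ/2). The number √2 is the spectral radius of a path with three vertices.

For a fixed class and Δ → ∞, this calculation is elementary, because the whole image rarely contains two errors. A large image contains many errors, and they interact through the constraints on the edges. Our main result, Theorem 1, covers that situation for every class, with no relation between Δ and the image size.

Several ingredients have precedents. Squared principal eigenfunctions appear as least favorable priors in Levit (1980) and Bickel (1981). Our flip graph is the one-inclusion graph of Haussler et al. (1994). Bhattacharyya bounds, leave-one-out posteriors and comparisons with erasures are standard in coding theory (Richardson and Urbanke 2008). The eigenvector for monotone edges is the free-fermion ground state of Lieb et al. (1961).

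Section 2 gives the model and a clustering procedure. Section 3 states the theorems, Section 4 evaluates some constants, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Proposed Methodology

### 2.1 The underlying regression model

On the grid $\{1,\dots,n\}^d$, with $N=n^d$ pixels, we observe

$$\xi_i=f_0+(f_1-f_0)z_i+\varepsilon_i,\qquad z\in\mathcal Z\subset\{0,1\}^N .$$

The errors are i.i.d. $N(0,\sigma^2)$. The levels $f_0<f_1$, the value of $\sigma$, and the class $\mathcal Z$ are known, and $|\mathcal Z|\ge2$. Put

$$\Delta=\frac{f_1-f_0}{\sigma},\qquad \beta=e^{-\Delta^2/8},\qquad Y_i=\frac{\xi_i-(f_0+f_1)/2}{\sigma}.$$

For $\nu=1,2$ and estimators with values in $[0,1]^N$, define

$$R_\nu=\inf_{\hat z}\max_{z\in\mathcal Z}E\sum_i|\hat z_i-z_i|^\nu .$$

Thus $R_1$ is the minimax expected number of wrong labels, with randomization allowed. The minimax MISE is $(f_1-f_0)^2R_2/N$. Let $r_\nu$ be the value of $R_\nu$ for a single unconstrained pixel. Then

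$$r_1=\Phi(-\Delta/2),\qquad r_2\sim(\pi/4)\,r_1\quad(\Delta\to\infty).\tag{1}$$

### 2.2 A spectral measure of edge complexity

Write $|z-z'|$ for Hamming distance. The *flip graph* of $\mathcal Z$ joins images at distance one. Let $\lambda$ be the largest eigenvalue of its adjacency matrix and $D_1$ its maximum degree.

For $0<\theta<1$, let $K_\theta$ be the matrix with entries $\theta^{|z-z'|}$, indexed by $\mathcal Z$. At $\theta=\beta$ these entries are the Bhattacharyya affinities between the laws of the data. With $\|\cdot\|$ the operator norm, set

$$F(\theta)=\log\|K_\theta\|,\qquad \Lambda(\theta)=\sup_{0<\theta'\le\theta}F(\theta')/\theta' .$$

The function $\Lambda$ is nondecreasing, and $\Lambda(0+)=\lambda$.

The *star number* $s$ (Hanneke and Yang 2015) is the largest degree in the flip graph of any restriction of $\mathcal Z$ to a subset of the pixels.

### 2.3 Classes of images

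A *boundary fragment* is an image in which each column consists of ones followed by zeros. Every class of boundary fragments has $s\le2n^{d-1}$.

A class is *local of range* $\rho$ if it is defined by constraints that each involve only pixels within sup-distance $\rho$ of one another. The constraints may vary with location. A *cluster* is a pixel set that is connected when pixels within distance $\rho$ are joined. A *move* from $z$ is a cluster whose flip gives another member of the class. Let $D_j$ be the largest number of $j$-pixel moves from any member.

The *monotone* images, whose labels are nonincreasing in each coordinate, form a local class of range one.

For edges of arbitrary shape, extend each image by zeros outside the grid. Its *edge length* is the number of face-adjacent pixel pairs with different labels. Let $\mathcal C_k(n,L)$ consist of the images with edge length at most $L$ in which every face-connected region of either label has at least $k$ pixels. Thin lines, combs, holes and any number of regions are allowed.

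### 2.4 A clustering procedure for monotone edges

Let $d=2$. A monotone image is bounded by a lattice path with $2n$ steps, $n$ of them vertical. Flipping a *corner* pixel interchanges two consecutive unequal steps. For a block of $M$ steps whose vertical steps have positions $u_1<\dots<u_m$, define

$$\psi=\prod_{j}\sin\frac{\pi u_j}{M+1}\ \prod_{j<l}\Big(\cos\frac{\pi u_j}{M+1}-\cos\frac{\pi u_l}{M+1}\Big).\tag{2}$$

**Clustering Procedure**

**Step 1:** Compute the least squares monotone image $\tilde z$ by dynamic programming.

**Step 2:** Cut its path into blocks of $M=\lceil\Delta\rceil$ steps. If the last block is shorter, use its own length in (2).

**Step 3:** For each corner $i$ of $\tilde z$ whose two steps lie in one block, let $\psi_{i,c}$ be (2) for that block with label $c$ at $i$. Assign label one to $i$ exactly when

$$\xi_i>\frac{f_0+f_1}{2}+\frac{2\sigma^2}{f_1-f_0}\log\frac{\psi_{i,0}}{\psi_{i,1}}.\tag{3}$$

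Make these assignments simultaneously and keep all other labels.

The procedure takes $O(N)$ operations. Its output need not be monotone.

## 3 Some Statistical Properties

**Theorem 1.** *For each $\eta\in(0,1)$ there are constants $C$ and $\Delta_0$, depending only on $\eta$, such that for all $\Delta\ge\Delta_0$, all $N$, all classes $\mathcal Z$, and $\nu=1,2$,*

$$\Lambda(\beta^{1+\eta})-\frac{Cs}{\Delta^2}\ \le\ \frac{R_\nu}{r_\nu}\ \le\ \big(1+C\Delta^{-1/5}\big)\,\Lambda(\beta^{1-\eta}).\tag{4}$$

*Moreover,*

$$R_\nu/r_\nu\ge\lambda-CD_1/\Delta^2.\tag{5}$$

Replacing $\beta$ by $\beta^{1\pm\eta}$ multiplies $\Delta^2$ by $1\pm\eta$. So (4) determines $R_\nu/r_\nu$ for any class, up to $o(s)$ and an arbitrarily small relative change of contrast inside $\Lambda$.

In general $\Lambda$ cannot be replaced by $\lambda$. The images with an even number of ones have $\lambda=0$, while $\Lambda(\theta)\sim N$ when $1/N\ll\theta\ll1$. The next two theorems give conditions under which $\lambda$ suffices.

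**Theorem 2.** *Let $\mathcal Z$ be local of range $\rho$, with $D_1\ge1$ and $D_j\le A^jD_1$ for all $j\ge2$. Then, as $\Delta\to\infty$,*

$$R_\nu=\big(1+O(\Delta^{-1/5})\big)\,\lambda\,r_\nu ,$$

*uniformly over $n$ and over all such classes with given $d,\rho,A$.*

The theorem applies in every dimension to monotone images, and to boundary fragments whose adjacent column heights differ by at most a fixed positive integer. Indeed, every move contains one of the two pixels next to the edge in some column. Hence $D_j\le C^jn^{d-1}$, while $D_1\ge cn^{d-1}$.

**Theorem 3.** *Fix $d,k\ge2$ and $\eta_0>0$. The constant*

$$c_{d,k}=\sup_{n_0,L_0\ge1}\lambda\big(\mathcal C_k(n_0,L_0)\big)/L_0$$

*lies in $(0,2]$. Suppose that $L\to\infty$, $L=o(N)$ and $(k-1)\Delta^2\ge(8+\eta_0)\log(N/L)$. Then the class $\mathcal C_k(n,L)$ satisfies*

$$R_\nu\sim\lambda\,r_\nu\sim c_{d,k}\,L\,r_\nu .$$

**Theorem 4.** *Consider monotone images with $d=2$, and let $n\to\infty$ and $\Delta\to\infty$ at any relative rates.*

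*(i) We have $\lambda=1/\sin\{\pi/(4n+2)\}-1$, and*

$$R_1\sim\frac4\pi\,n\,\Phi(-\Delta/2),\qquad R_2\sim n\,\Phi(-\Delta/2).$$

*(ii) The worst-case expected number of wrong labels is asymptotic to $R_1$ for the procedure of Section 2.4, and to $(\pi/2)R_1$ for least squares.*

*(iii) If $n\Phi(-\Delta/2)\to x\in(0,\infty)$, then*

$$\sup_{\hat z}\min_zP(\hat z=z)\to e^{-4x/\pi},$$

*and the procedure attains this limit.*

## 4 Numerical Comparisons

Table 1 evaluates the formulas for monotone edges and involves no simulation. The midpoint rule thresholds every pixel and uses no geometry. Least squares confines the errors to the edge. The remaining gain comes from moving the thresholds.

Table 1: Limits, as $\Delta\to\infty$, of the worst-case expected number of wrong labels divided by $\Phi(-\Delta/2)$.

| $n$ | Midpoint rule, $n^2$ | Least squares, $2n-1$ | Minimax, $\lambda$ |
|---|---|---|---|
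| 8 | 64 | 15 | 9.84 |
| 64 | 4096 | 127 | 81.13 |
| 256 | 65536 | 511 | 325.59 |

## 5 Concluding Remarks

For the classes in Theorems 2–4, the geometry of the edges affects the leading term of the high-contrast risk only through $\lambda$. For monotone edges, the corresponding eigenvector also supplies asymptotically optimal clustering thresholds.

The results require two known levels and Gaussian noise, and the value of $\Delta_0$ produced by the proof is very large. The general upper bound uses the minimax theorem and gives no fast algorithm. We have no closed form for $c_{d,k}$. Unknown smooth intensity surfaces and three or more groups remain to be treated.

## Supplement: Proofs

Throughout, $\Delta$ is sufficiently large, and the subscript $\nu$ is omitted when both losses are covered. In S.1–S.3, the positive constants $c,C$ do not depend on $N$, $\mathcal Z$, $\Delta$ or the prior. Entropy $H$, mutual information $I$ and binary entropy $h$ use natural logarithms.

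### S.1 Two lemmas

The density of $Y_i$ is $g_1(y)=\beta\phi(y)e^{\Delta y/2}$ or $g_0(y)=\beta\phi(y)e^{-\Delta y/2}$, where $\phi$ is the standard normal density. Let $\varrho(u,v)=\min(u,v)$ for $\nu=1$ and $\varrho(u,v)=uv/(u+v)$ for $\nu=2$. A pixel with prior probability $q$ of label one has Bayes risk

$$e(q)=\int\varrho\big(qg_1,(1-q)g_0\big)\,dy,$$

and $r=e(1/2)$ by symmetry. Put

$$\ell=\ell(q)=\log\frac q{1-q},\qquad b(q)=2\sqrt{q(1-q)}=\frac1{\cosh(\ell/2)},\qquad w(v)=e^{-v^2/(2\Delta^2)} .$$

With $Z$ standard normal,

$$e(q)=\tfrac12\,b(q)\,\beta\,E\kappa(\ell+\Delta Z),$$

where $\kappa(v)=e^{-|v|/2}$ for $\nu=1$ and $\kappa(v)=1/\{2\cosh(v/2)\}$ for $\nu=2$. These functions have integrals $4$ and $\pi$. This proves (1) and shows that $r\asymp\beta/\Delta$.

Set $t=\Delta^{3/5}$ and $J=t\Delta$, so that $J=o(\Delta^2)$. Define the truncated, normalized risk

$$a(q)=\frac1r\int_{|y|\le t}\varrho\big(qg_1,(1-q)g_0\big)dy=c_0\int_{-J}^{J}\varrho\big(qe^{v/2},(1-q)e^{-v/2}\big)w(v)\,dv,$$

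where $c_0=\beta/(r\Delta\sqrt{2\pi})\asymp1$.

**Lemma 1.** *The function $a$ is concave and vanishes at $0$ and $1$. Its derivative is $e^{2J}$-Lipschitz, and*

$$b-C\Delta^{-2}\le a\le e/r\le b.\tag{S1}$$

*For $p\in[0,1]$ and $q\in(0,1)$, put $x=p/q$, $y=(1-p)/(1-q)$ and $\chi(p,q)=(x-y)^2/(x+y)$. If $|\ell(q)|\le J-2$, then*

$$a(q)+a'(q)(p-q)-a(p)\ge c\,a(q)\chi(p,q).\tag{S2}$$

*Proof.* Since $\kappa$ is even and unimodal, $E\kappa(\ell+\Delta Z)\le E\kappa(\Delta Z)$. Also

$$E\kappa(\ell+\Delta Z)=w(\ell)\,E[\kappa(\Delta Z)\cosh(\ell Z/\Delta)].$$

Hence $b\,w(\ell)\le e/r\le b$. The product $b\ell^2$ is bounded, and $e/r-a\le C\Delta e^{-t^2/2}$. This gives (S1).

Differentiation gives, almost everywhere,

$$-a''(q)=c_0\{q(1-q)\}^{-3/2}\times\begin{cases}w(\ell)\,\mathbf 1\{|\ell|<J\},&\nu=1,\\[2pt] \int_{-J}^J2\{2\cosh((v+\ell)/2)\}^{-3}w(v)\,dv,&\nu=2.\end{cases}$$

Thus $0\le-a''\le e^{2J}$. For $|\ell|\le J-1$ we also have $-a''(q)\ge c\,w(\ell)\{q(1-q)\}^{-3/2}$. In the same range $w(v)\le w(\ell)e^{|v+\ell|/4}$, so $a(q)\le Cb(q)w(\ell)$.

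Let $u=x-y=(p-q)/\{q(1-q)\}$. If $|u|\le1/3$, then $|\ell(p)-\ell(q)|\le\log 2$. On this interval the left side of (S2) therefore has second derivative in $u$ at least $c\,a(q)$. By convexity it is at least $c\,a(q)\min(u^2,|u|)$ for all $u$. Finally, $x+y\ge\max(1,|u|)$, so $\chi\le\min(u^2,|u|)$. ∎

**Lemma 2.** *Let $z$ have any prior $\Pi$ on $\mathcal Z$, and let an observation $O$ have density $P(o\mid z)$. Draw $z'$ from the posterior, independently of $z$ given $O$. Suppose that $G>0$ satisfies*

$$\int G(z,z',o)\sqrt{P(o\mid z)P(o\mid z')}\,do\le\theta^{|z-z'|}\quad\text{for all }z,z'.$$

*Then $H(z\mid O)+E\log G\le F(\theta)$.*

*Proof.* Let $\mu$ denote the posterior. Then

$$E\frac{G}{\sqrt{\mu(z)\mu(z')}}\le\sum_{z,z'}\sqrt{\Pi(z)\Pi(z')}\,\theta^{|z-z'|}\le\|K_\theta\|.$$

Take logarithms and apply Jensen's inequality. ∎

### S.2 The upper bound in Theorem 1

Write $\Lambda=\Lambda(\beta^{1-\eta})$. The parameter set is finite and the losses are convex, so by the minimax theorem it suffices to bound the Bayes risk $R_\Pi$ of an arbitrary prior.

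Attach independent uniform variables $U_i$ on $[0,1]$ to the pixels, and define

$$q_i^\omega=P\big(z_i=1\mid U,\ (Y_j:j\ne i,\ U_j>\omega)\big),\qquad B(\omega)=\sum_iE\,a(q_i^\omega).$$

The variable $q_i^\omega$ does not depend on $U_i$. It is a martingale as $\omega$ decreases, so $B$ is nondecreasing. We use the values

$$\omega_k=\beta e^{2Jk},\qquad 0\le k\le m=\lfloor\Delta^{1/4}\rfloor .$$

Since $Jm=o(\Delta^2)$, we have $11\,\omega_me^{J}\le\beta^{1-\eta}$.

Step 1 reduces the problem to bounding $B(0)$, and Step 2 gives a rough bound on $B$. Step 3 gives a sharp bound wherever $B$ is nearly constant, and Step 4 finds such a place.

**Step 1: truncation.** Apply Lemma 2 with $O=Y$, with $G=\prod_{i:z_i\ne z_i'}e^{Y_i^2/4}$, and with $\theta=\sqrt2\beta$. Writing $\mu_i=P(z_i=1\mid Y)$, we get

$$\sum_iE\big[2\mu_i(1-\mu_i)Y_i^2\big]\le4\sqrt2\,\beta\Lambda .$$

For either loss, the posterior risk at $i$ is at most $2\mu_i(1-\mu_i)$. So pixels with $|Y_i|>t$ contribute at most $C\beta\Lambda/t^2$, and

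$$R_\Pi/r\le B(0)+C\Delta^{-1/5}\Lambda.\tag{S3}$$

**Step 2: a rough bound.** Fix $\omega\in[\omega_0,\omega_m]$ and $|v|\le J$. Discard $Y_i$ if $U_i\le\omega$. Otherwise hide it with probability $\omega e^{v/2}$ when $Y_i>0$, and with probability $\omega e^{-v/2}$ when $Y_i\le0$. The observation consists of $U$, the hidden positions and the remaining values.

Since $r_1e^J\to0$, a pixel with label one is hidden with probability within a factor two of $\omega e^{v/2}$. The same holds for label zero with $\omega e^{-v/2}$. The affinity per differing pixel is therefore at most $\omega+2\omega+\beta\le4\omega$. Lemma 2 with $G=\exp|z-z'|$ gives $E|z-z'|\le11\,\omega\Lambda$.

The Bayes number of wrong labels is at most $E|z-z'|$. To bound it from below, count an error at $i$ only when $i$ is hidden, and reveal the other hidden values. This gives

$$\sum_iE\min\big(q_i^\omega e^{v/2},(1-q_i^\omega)e^{-v/2}\big)\le22\Lambda.\tag{S4}$$

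Integrating against $c_0w(v)$ yields

$$B(\omega)\le C\Delta\Lambda.\tag{S5}$$

If $\ell(q)<-(J-2)$, then

$$a(q)\le c_0\,q\int_{-J}^Je^{v/2}w(v)\,dv\le Ce^{-t^2/2}\min\big(qe^{J/2},(1-q)e^{-J/2}\big).$$

The case $\ell(q)>J-2$ is symmetric. By (S4) with $v=\pm J$,

$$\sum_iE\big[a(q_i^\omega);\ |\ell(q_i^\omega)|>J-2\big]\le Ce^{-t^2/2}\Lambda.\tag{S6}$$

**Step 3: a sharp bound.** Fix $1\le k\le m$ and put

$$\omega_-=\omega_{k-1},\qquad\omega_+=\omega_k,\qquad\theta=\sqrt{\omega_-\omega_+},\qquad\gamma=\frac{2\theta}{\omega_+-\omega_-}=\frac1{\sinh J}.$$

Write $q_i=q_i^{\omega_+}$, $p_i=q_i^{\omega_-}$ and $\ell_i=\ell(q_i)$. When $0<q_i<1$, let $\bar\chi_i$ be the conditional mean of $\chi(p_i,q_i)$ given the variables that define $q_i$. None of these quantities depends on $U_i$.

Let $T=\{i:\omega_-<U_i\le\omega_+\}$. Let $\mathcal G$ be generated by $U$ and the $Y_j$ with $U_j>\omega_+$. Call $i$ *active* if

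$$i\in T,\qquad|\ell_i|\le J-2,\qquad\bar\chi_i\le1-1/\Delta .$$

This event is $\mathcal G$-measurable.

Using independent coins, hide an active $Y_i$ with probability $\gamma e^{-\ell_i/2}$ if $Y_i>0$, and with probability $\gamma e^{\ell_i/2}$ otherwise. These probabilities make a hidden label nearly a fair coin. Let $O$ consist of $U$, the hidden positions, and all unhidden $Y_j$ with $U_j>\omega_-$.

Put $\zeta=r_1e^J+e^{-J/2}$, which tends to zero faster than any power of $1/\Delta$. Given $\mathcal G$ and $z$, an active pixel is hidden with probability $\alpha_{i,z_i}$, where

$$\alpha_{i,1}=(1+O(\zeta))\gamma e^{-\ell_i/2},\qquad\alpha_{i,0}=(1+O(\zeta))\gamma e^{\ell_i/2}.$$

Both numbers are $O(\zeta)$. Given $\mathcal G$ alone, the probability is $(1+O(\zeta))\gamma b(q_i)$.

*The function $G$.* Take $G=\prod_{i\text{ active}}G_i$, with $G_i=1/2$ if $i$ is hidden and $G_i=1+\alpha_{i,z_i}/2$ otherwise.

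To check the condition of Lemma 2, first integrate over the outputs in $T$ with $\mathcal G$ fixed. An active pixel with $z_i=z_i'$ contributes $\alpha/2+(1-\alpha)(1+\alpha/2)\le1$, where $\alpha=\alpha_{i,z_i}$. An inactive one contributes $1$. A pixel of $T$ with $z_i\ne z_i'$ contributes at most $(1+C\zeta)\gamma/2+2\beta$, whether active or not.

These bounds do not depend on the values observed outside $T$. Integrating over those values and then over $U$ shows that the condition holds with parameter

$$\omega_-+(1+C\zeta)\theta+2\beta\le(1+1/\Delta)\theta .$$

Consequently,

$$H(z\mid O)+E\log G\le(1+1/\Delta)\,\theta\Lambda.\tag{S7}$$

Directly from the definition of $G$,

$$E\log G\ge\big(\tfrac12-\log2-C\zeta\big)\,E\sum_{i\text{ active}}\gamma b(q_i).\tag{S8}$$

*The entropy.* Let $V_i=Y_i$ if $i$ is hidden, and let $V_i$ be blank otherwise. Fix an ordering of the pixels. By the chain rule,

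$$H(z\mid O)\ge\sum_iI(z_i;V_i\mid O,V_{<i}).$$

The $i$th term is the expected drop in the entropy of $z_i$ when $V_i$ is revealed, and only the event that $i$ is hidden contributes.

On that event, the sign of $Y_i$ gives the wrong label with probability $O(\zeta)$. By Fano's inequality, the entropy after the reveal contributes at most $C\sqrt\zeta\,P(i\text{ hidden})$.

The expected entropy before the reveal can only decrease if we condition on all $V_j$ with $j\ne i$. The other hiding indicators then carry no further information. So the posterior weights of the two labels are proportional to $p_i\alpha_{i,1}$ and $(1-p_i)\alpha_{i,0}$. Up to factors $1+O(\zeta)$, these equal $\gamma b(q_i)x/2$ and $\gamma b(q_i)y/2$, where $x=p_i/q_i$ and $y=(1-p_i)/(1-q_i)$. Their sum is the conditional probability that $i$ is hidden.

The function $(x+y)h(x/(x+y))$ is homogeneous and increasing in both arguments. The standard inequality $h(u)\ge4u(1-u)\log2$ bounds it below by $\{x+y-\chi(p_i,q_i)\}\log2$. Since $E(x\mid\mathcal G)=E(y\mid\mathcal G)=1$, we obtain

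$$H(z\mid O)\ge E\sum_{i\text{ active}}\gamma b(q_i)\Big\{\big(1-\tfrac12\bar\chi_i\big)\log2-C\sqrt\zeta\Big\}.\tag{S9}$$

*Combining the estimates.* Add (S8) and (S9), and use (S7). Since $P(i\in T)\gamma/2=\theta$ and $b\ge a$,

$$(1+1/\Delta)\Lambda\ge\sum_iE\big[a(q_i)(1-1/\Delta-\bar\chi_i)_+;\ |\ell_i|\le J-2\big].$$

By (S2) and the martingale property,

$$\sum_iE\big[a(q_i)\bar\chi_i;\ |\ell_i|\le J-2\big]\le C\{B(\omega_k)-B(\omega_{k-1})\}.$$

Together with (S6), this gives

$$(1-1/\Delta)B(\omega_k)\le(1+2/\Delta)\Lambda+C\{B(\omega_k)-B(\omega_{k-1})\}.\tag{S10}$$

**Step 4: choice of $k$.** If $B(0)\le\Lambda$, then (S3) finishes the proof. Otherwise (S5) gives

$$\Lambda\le B(\omega_0)\le\dots\le B(\omega_m)\le C\Delta\Lambda .$$

Some $k$ therefore satisfies $B(\omega_k)-B(\omega_{k-1})\le B(\omega_k)\log(C\Delta)/m$. For this $k$, (S10) yields

$$B(0)\le B(\omega_k)\le(1+C\Delta^{-1/5})\Lambda.$$

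Substitution in (S3) proves the upper bound. ∎

### S.3 The lower bounds in Theorem 1

By (S1), every prior satisfies

$$R/r\ge\sum_iE\,a\big(P(z_i=1\mid Y_{-i})\big).\tag{S11}$$

By concavity, the right side can only decrease under further conditioning.

**Proof of (5).** Take the prior $\psi^2$, where $\psi$ is a nonnegative unit eigenvector of the flip graph for $\lambda$. Put $p_i=P(z_i=1\mid z_{-i})$. Then

$$\sum_iE\,b(p_i)=\sum_{|z-z'|=1}\psi(z)\psi(z')=\lambda .$$

At most $D_1$ of the $p_i$ lie in $(0,1)$. So (S1) and (S11) show that this prior has Bayes risk at least $r(\lambda-CD_1/\Delta^2)$.

**Proof of the lower bound in (4).** The top eigenvalue of $K_\theta$ is simple, so $F$ is differentiable on $(0,1)$, and $F(0+)=0$. It suffices to prove $R/r\ge F'(\theta)-Cs/\Delta^2$ for every $\theta\le\beta^{1+\eta}$.

Let $\psi$ now be the positive unit eigenvector of $K_\theta$. Let $P_\theta$ be the law of a random set containing each pixel independently with probability $\theta$. Define a joint law by

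$$P(z,S,z')=\psi(z)\psi(z')\,P_\theta(S)\,\mathbf 1\{z=z'\text{ off }S\}\big/\|K_\theta\|.$$

Use its $z$-marginal as the prior. For $i\notin S$, put $p_i=P(z_i=1\mid S,z_{S^c\setminus i})$.

Let $v_c$ be the sum of $\psi$ over the images that agree with $z$ on $S^c\setminus i$ and have label $c$ at $i$. Then $p_i=v_1^2/(v_0^2+v_1^2)$, and hence

$$E\sum_{i\notin S}b(p_i)=\frac{1-\theta}{\|K_\theta\|}\sum_{z,z'}\psi(z)\psi(z')\,|z-z'|\,\theta^{|z-z'|-1}=(1-\theta)F'(\theta).$$

At most $s$ of these $p_i$ lie in $(0,1)$. It follows that $F'(\theta)\le2s$ and

$$E\sum_{i\notin S}a(p_i)\ge F'(\theta)-Cs/\Delta^2.\tag{S12}$$

Given $z$ and $z'$, the set $S$ has law $P_\theta$ conditioned to contain their difference. Convexity of relative entropy gives

$$E\log\frac{P(S\mid z)}{P_\theta(S)}\le E|z-z'|\log\frac1\theta=\theta F'(\theta)\log\frac1\theta\le2s\theta\log\frac1\theta.\tag{S13}$$

Let $\omega=2r_1=\int\min(g_0,g_1)$, and draw $T\sim P_\omega$ independently. A Gaussian observation can be simulated from a label that is erased with probability $\omega$. Therefore (S11) implies

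$$R/r\ge\omega^{-1}E\sum_{i\in T}a\big(P(z_i=1\mid T,z_{T^c})\big).\tag{S14}$$

To compare (S14) with (S12), we show that the labels on $S\setminus T$ carry little information. Starting from $T^c$, delete the pixels of $S\setminus T$ in uniformly random order. Call a deletion *essential* if the deleted label is not determined, within $\mathcal Z$, by the labels that remain. Let $X$ count the essential deletions. Reading the deletions backwards encodes $z_{S\setminus T}$ by a prefix code of length $X$, so

$$H\big(z_{S\setminus T}\mid S,T,z_{(S\cup T)^c}\big)\le EX .$$

Suppose for a moment that $S\sim P_\theta$ were independent of $z$. The deletions could then be generated by independent rate-one clocks run until time $-\log(1-\theta)\le2\theta$. Essential deletions would occur at rate at most $s$, giving $Ee^X\le e^{4s\theta}$. Under the actual law, the variational inequality for relative entropy and (S13) therefore give

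$$EX\le Cs\,\theta\log(1/\theta).$$

For $i\in T\setminus S$, let $q_i$ be the probability that $z_i=1$ given $S$, $T$, $z_{(S\cup T)^c}$ and the labels of the earlier pixels of $T\setminus S$, in a fixed ordering. Let $q_i'$ condition also on $z_{S\setminus T}$. The chain rule and Pinsker's inequality give

$$E\sum_{i\in T\setminus S}(q_i'-q_i)^2\le EX .$$

The variable $q_i'$ uses more information than the probability in (S14), and $q_i$ uses less than $(p_i,T)$ does. Concavity and the Lipschitz bound on $a'$ give

$$\frac Rr\ge\frac1\omega E\sum_{i\in T\setminus S}a(q_i')\ge\frac1\omega E\sum_{i\in T\setminus S}a(q_i)-\frac{e^{2J}EX}\omega\ge E\sum_{i\notin S}a(p_i)-\frac{e^{2J}EX}\omega .$$

The subtracted term is at most $s/\Delta^2$, because $\theta\le\beta^{1+\eta}$ and $J=o(\Delta^2)$. Now apply (S12). ∎

### S.4 Proofs of Theorems 2 and 3

Here constants may depend on the parameters fixed in each theorem. We use the standard fact that at most $C^j$ clusters of size $j$ contain a given pixel.

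**Proof of Theorem 2.** Split the difference of two members of $\mathcal Z$ into maximal clusters. Each constraint meets at most one of them, so flipping any subcollection stays in $\mathcal Z$.

Let $A_j$ be the symmetric adjacency matrix of $j$-pixel moves, so that $\|A_j\|\le D_j$. A difference with $l$ clusters can be traversed in $l!$ orders. Hence, entrywise,

$$K_\theta\le\exp\Big(\sum_j\theta^jA_j\Big),$$

and therefore

$$F(\theta)\le\theta\lambda+\sum_{j\ge2}D_j\theta^j.\tag{S15}$$

Among the flippable pixels of an image of degree $D_1$, at least $D_1/(2\rho+1)^d$ are pairwise more than $\rho$ apart. They generate a cube in the flip graph, so $\lambda\ge D_1/(2\rho+1)^d$.

It follows that $\Lambda(\beta^{1/2})\le(1+C\beta^{1/2})\lambda$. Apply (5) and the upper bound in (4) with $\eta=1/2$. ∎

**Proof of Theorem 3.** The condition on region sizes is local of range $k$. In this proof, moves are required to respect only that condition.

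A move with fewer than $k$ pixels must contain a pixel that has a neighbor of the opposite label. Otherwise a face-connected component of the move would become a region that is too small. So the flip graph of $\mathcal C_k(n,L)$ has degree at most $2L$, and $c_{d,k}\le2$. The constant is positive because two admissible images can differ in one pixel.

*Lower bound.* Fix $n_0$ and $L_0$. Since $L=o(N)$, the grid holds $\lfloor L/L_0\rfloor$ boxes of side $n_0$ that are more than $k$ apart. Filling them independently gives

$$\lambda(\mathcal C_k(n,L))\ge\lfloor L/L_0\rfloor\,\lambda(\mathcal C_k(n_0,L_0)).$$

Thus $\lambda\sim c_{d,k}L$. The assumptions force $\Delta\to\infty$, so (5) gives the lower bound.

*Upper bound.* Choose $\eta\in(0,1)$ with $(1-\eta)^2>8/(8+\eta_0)$. Let $D_j'$ be the largest number of $j$-pixel moves from an admissible image of edge length at most $2L$. Then $D_j'\le C^jL$ for $j<k$, and $D_j'\le C^jN$ for all $j$. By the assumption on $\Delta$, uniformly for $u\le\beta^{(1-\eta)^2}$,

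$$\sum_{j\ge2}D_j'u^j\le C(Lu^2+Nu^k)=o(Lu).$$

Fix $\delta\in(0,1)$ and let $\theta\le\beta^{1-\eta}$. Split $K_\theta$ according to whether $|z-z'|\le\delta L/(2d)$.

For the close pairs, every intermediate image has edge length at most $(1+\delta)L$. The argument for (S15), applied within $\mathcal C_k(n,(1+\delta)L)$, bounds the norm of this part by

$$\exp\{(1+\delta)c_{d,k}L\theta+o(L\theta)\}.$$

For the other part, each row sum is at most

$$\theta^{\eta\delta L/(2d)}\exp\Big(\sum_jD_j'\theta^{(1-\eta)j}\Big)\le\theta^{\eta\delta L/(2d)}e^{L}\le\theta$$

for large $n$. Hence $\Lambda(\beta^{1-\eta})\le\{(1+\delta)c_{d,k}+o(1)\}L$. Apply (4) and let $\delta\to0$. ∎

### S.5 Proof of Theorem 4

**(i)** For a block with $M$ steps, $m$ of them vertical, consider

$$\det\big[\sin\{\pi ju_l/(M+1)\}\big]_{j,l\le m}.$$

The determinant vanishes when two positions coincide or when a position equals $0$ or $M+1$. It is therefore an eigenvector of the flip graph of the block, with eigenvalue

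$$\lambda_{M,m}=\sum_{j=1}^m2\cos\frac{\pi j}{M+1}\le\frac{2(M+1)}\pi.\tag{S16}$$

The ratio $\sin(jx)/\sin x$ is a polynomial of degree $j-1$ in $\cos x$. By the Vandermonde formula, the determinant is a nonzero multiple of (2). Since (2) is positive, $\lambda_{M,m}$ is the top eigenvalue.

Summing the cosines for $M=2n$ and $m=n$ gives the stated $\lambda$. Theorem 2 and (1) give the risks.

**(ii)** Write $Y_i=(2z_i-1)(\Delta/2-W_i)$, where the $W_i$ are independent standard normal variables.

Each pixel diagonal in direction $(1,1)$ consists of ones followed by zeros, and the transition is a vertex of the path. A block of $M$ steps is determined by $M+1$ consecutive diagonals. Call a pixel *near* if it is among the two pixels on either side of the true transition on its diagonal.

Every maximal cluster $Q$ of errors of $\tilde z$ is a move from $z$, and it can be undone separately. Optimality of $\tilde z$ gives $\sum_{i\in Q}W_i\ge|Q|\Delta/2$. For a given $Q$, this has probability at most $\beta^{|Q|}$. A move contains a near pixel on each diagonal that it meets. So the error clusters of size at least two, which we call *large*, have expected total size $O(n\beta^2)$. The probability that one meets a given diagonal is $O(\beta^2)$.

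*Least squares.* An image has at most $2n-1$ corners, so the risk is at most $(2n-1)r_1+O(n\beta^2)$.

Conversely, suppose that $W_i>\Delta/2$ at a true corner. Then $\tilde z$ errs at $i$ or at a neighbor, since otherwise flipping $i$ would improve the fit. The joint probability of $W_i>\Delta/2$ and an error at a neighbor is $O(\beta^2)$. So each true corner is mislabeled with probability at least $r_1-O(\beta^2)$. The alternating path has $2n-1$ corners. The worst-case risk is therefore $(2n-1)r_1(1+o(1))$, uniformly in $n$.

*The procedure.* By the eigenvalue equation, values of $\psi$ at adjacent configurations have ratio at most $M$. A wrong assignment in (3) thus requires

$$W_i\ge\Delta/2-(2\log M)/\Delta .$$

Call such a pixel *suspect*. A pixel is suspect with probability at most $M\beta$.

Call a block *bad* if its diagonals meet a large error cluster or contain two near suspect pixels. This has probability $O(M^4\beta^2)$. Apart from large clusters, each diagonal holds at most two final errors. Bad blocks therefore contribute $O(nM^5\beta^2)=o(nr_1)$ errors in expectation.

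In any other block, every wrong label, before or after Step 3, is at a near suspect pixel, and there is at most one such pixel. If the final label at $i$ is wrong, then $\tilde z$ agrees with $z$ on these diagonals except possibly at $i$. Hence $i$ is a true corner, and

$$W_i\ge\Delta/2-(2\log\tau_i)/\Delta.\tag{S17}$$

Here $\tau_i=1$ on a diagonal between two blocks. Otherwise $\tau_i$ is the value of $\psi$ for the true block with $i$ flipped, divided by its value for the true block.

The $\tau_i$ are nonrandom, so the events (S17) are independent. By Mills' ratio their probabilities are $(1+o(1))\tau_ir_1$, uniformly. The eigenvalue equation and (S16) give, for every $z$,

$$\sum_{i\text{ a true corner}}\tau_i\le\frac{4n}\pi+O\Big(\frac nM+1\Big).\tag{S18}$$

The risk is therefore at most $(4/\pi+o(1))nr_1$, which matches (i).

**(iii)** Suppose that $nr_1\to x$. With probability tending to one there is no bad block. By (S18) and independence, none of the events (S17) occurs with probability at least $e^{-4x/\pi}-o(1)$, uniformly in $z$. This proves attainability.

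For the converse, fix $m$ and restrict attention to paths through the points $(jm,n-jm)$, $0\le j\le\lfloor n/m\rfloor$, with the remaining steps fixed. This subclass is a product of $\lfloor n/m\rfloor$ monotone classes on $m\times m$ squares. Give the squares independent priors proportional to $\psi^2$.

Let $P_m$ be the error probability of the posterior mode in one square. By the proof of (5), the mode makes at least $(\lambda_{2m,m}-o(1))r_1$ errors on average. By the Bhattacharyya union bound, it makes two or more with probability $O_m(\beta^2)$. Hence $P_m\ge(\lambda_{2m,m}-o(1))r_1$.

Under the product prior, no estimator succeeds with probability greater than

$$(1-P_m)^{\lfloor n/m\rfloor}\le\exp\{-x\lambda_{2m,m}/m+o(1)\}.$$

Since $\lambda_{2m,m}/m\to4/\pi$ as $m\to\infty$, the result follows. ∎
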